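# Sharp Risk Bounds for Corrupted Samples from an Infinitely Divisible Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tao (2011) derived risk bounds for Lipschitz losses from a Bennett-type deviation inequality for infinitely divisible (ID) distributions with zero Gaussian component, variance $V$ and jumps bounded by $R$. We determine how far infinite divisibility can improve on this inequality when a fraction $\varepsilon$ of a large sample is corrupted. Put $\ell=\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. For 1-Lipschitz losses, the deviation inequality alone cannot guarantee an error below $(2+o(1))\varepsilon R\ell$. We show that the optimal error for ID distributions is $(4+o(1))\varepsilon\sqrt{V\ell}$, in every dimension. This is of smaller order than the optimal error for sub-Gaussian distributions, although ID distributions have heavier tails. The lower bound comes from an explicit pair of ID distributions and applies to every estimator.

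## 1 Introduction

A distribution is infinitely divisible (ID) when it has a convolution root of every order. The increments of Lévy processes have this property, so ID samples are common in finance and signal modelling. It is natural to ask whether they make learning easier.

Let $z_1,\dots,z_N$ be independent samples from a distribution $P$ on $\mathbb R^K$, and let $\mathcal F$ be a class of $\lambda$-Lipschitz losses. The expected and empirical risks are
$$\mathrm E_Pf=\int f\,dP,\qquad \mathrm E_Nf=\frac1N\sum_{i=1}^Nf(z_i).$$
A risk bound controls $\sup_{f\in\mathcal F}|T(f)-\mathrm E_Pf|$ for an estimator $T$, such as $\mathrm E_N$.

Zhang and Tao (2011) obtained risk bounds for ID distributions by extending a deviation inequality of Houdré (2002), and reported the rate $N^{-1/1.3}$. That exponent is derived for a range of deviations that does not shrink with $N$. For a fixed loss with positive variance, the central limit theorem prevents $\mathrm E_N$ from converging faster than $N^{-1/2}$. The Poisson subfamily shows that no other estimator does so uniformly. Thus, on clean samples, the rate for a fixed loss is the one that a variance bound already gives.

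Finer properties of $P$ decide the rate once $\varepsilon N$ samples may be replaced by outliers. Under a variance bound, the optimal error for the mean has order $\sqrt\varepsilon$. It is $\varepsilon\sqrt{\ln(1/\varepsilon)}$ for sub-Gaussian distributions and $\varepsilon$ for Gaussian ones (Chen, Gao and Ren, 2018; Lugosi and Mendelson, 2021). The general theory converts a tail bound into such a rate (Steinhardt, Charikar and Valiant, 2018; Zhu, Jiao and Steinhardt, 2022). For ID distributions with bounded jumps it gives $\varepsilon\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, the best earlier bound that we know. Sharper tail bounds, such as those of Houdré, Marchal and Reynaud-Bouret (2008), cannot change this order, because the Poisson tail already has the Bennett form.

In this paper, we find the optimal bound. Write $\ell\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

- We construct ID distributions on which no estimator can guarantee an error below $(4-o(1))\lambda\varepsilon\sqrt{V\ell}$. In particular, the Gaussian rate $\varepsilon$ is out of reach for every fixed $R>0$.
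- We attain this bound, including the constant, for all Lipschitz losses at once.
- We show that the deviation inequality alone allows errors of order $\lambda\varepsilon R\ell$. The improvement is therefore due to infinite divisibility itself.

Several tools are borrowed. The reduction to a modulus of continuity goes back to Donoho and Liu (1988), and Zhu et al. (2022) developed the use of a weakened total variation distance. Neumann and Reiß (2009) fitted ID distributions through their characteristic functions. Moment matching under Gaussian convolution is standard (Wu and Yang, 2020). Moitra and Saks (2013) bounded a modulus by complex analysis, and our Lemma 6.2 adapts the theory of weighted polynomials (Mhaskar and Saff, 1984).

Section 2 fixes the model. Section 3 presents the stability inequality, and Section 4 gives the risk bounds. Section 5 discusses convergence rates and unbounded jumps. The proofs are in Section 6, and Section 7 concludes.

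## 2 Infinitely Divisible Distributions

We write $|\cdot|$ for the Euclidean norm. For a finite measure or an integrable function $\mu$, we write $\|\mu\|_1$ for its total variation norm and $\hat\mu(s)=\int e^{i\langle s,x\rangle}\mu(dx)$. Background on ID distributions is in Sato (1999).

**Definition 2.1** *For $V,R>0$, let $\mathcal I(V,R)$ consist of the distributions $P$ on $\mathbb R^K$ with $\hat P=e^{\psi_P}$, where*
$$\psi_P(s)=i\langle b,s\rangle+\int\big(e^{i\langle s,u\rangle}-1-i\langle s,u\rangle\big)\,\nu_P(du),\tag{1}$$
*the mean $b$ is arbitrary, the Lévy measure $\nu_P$ is supported in $\{|u|\le R\}$, and $\int|u|^2\nu_P(du)\le V$.*

The deviation inequality behind the earlier risk bounds reads as follows in one-sided form.

**Theorem 2.2** (Houdré, 2002; Zhang and Tao, 2011) *Let $P\in\mathcal I(V,R)$ and $\Gamma(x)=x-(1+x)\ln(1+x)$. For every 1-Lipschitz $f$, $N\ge1$ and $\xi>0$,*
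$$\Pr\{\mathrm E_Nf-\mathrm E_Pf>\xi\}\le\exp\Big\{\frac{NV}{R^2}\,\Gamma\Big(\frac{\xi R}{V}\Big)\Big\}.\tag{2}$$

Let $\mathcal D(V,R)$ be the set of all distributions with a finite mean, ID or not, that satisfy (2) for all $f$, $N$ and $\xi$. Any conclusion drawn from the deviation inequality alone holds on this larger set.

**Definition 2.3** *Put $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $W(P,Q)=\sup|\mathrm E_Pf-\mathrm E_Qf|$, where the supremum is over 1-Lipschitz $f$. The modulus of a family $\mathcal P$ is*
$$\omega(\varepsilon;\mathcal P)=\sup\{W(P,Q):P,Q\in\mathcal P,\ \mathrm{TV}(P,Q)\le\varepsilon\}.$$

## 3 Stability Inequality

From now on, set
$$p=\ln\frac1\varepsilon,\qquad q=\ln\Big(e+\frac{Vp}{R^2}\Big),\qquad \ell=\frac pq.\tag{3}$$
For fixed $V$ and $R$, we have $\ell\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$.

**Theorem 3.1** *(i) There are an absolute constant $c>0$ and a constant $C_K$, depending only on $K$, such that for all $V,R>0$ and $0<\varepsilon\le\min\{1/2,V/R^2\}$,*
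$$c\,\varepsilon\big(R+\sqrt{V(1+\ell)}\big)\le\omega(\varepsilon;\mathcal I(V,R))\le C_K\,\varepsilon\big(R+\sqrt{V(1+\ell)}\big).$$
*(ii) For fixed $K$, as $\min\{q,\ell\}\to\infty$,*
$$\omega(\varepsilon;\mathcal I(V,R))=(4+o(1))\,\varepsilon\sqrt{V\ell}.\tag{4}$$
*Both lower bounds hold already for the loss $f(z)=\langle e_1,z\rangle$.*

In particular, (4) holds for fixed $V,R$ as $\varepsilon\to0$. Its leading term then depends on neither the jump bound nor the dimension. The next result shows that (4) cannot be deduced from (2).

**Proposition 3.2** *For fixed $V,R$, as $\varepsilon\to0$,*
$$\omega(\varepsilon;\mathcal D(V,R))=(2+o(1))\,\varepsilon R\ell,$$
*and the lower bound again holds for a linear loss.*

## 4 Risk Bounds for Corrupted Samples

**Definition 4.1** *An $\varepsilon$-corruption of $z_1,\dots,z_N$ is a sequence that differs from it in at most $\varepsilon N$ places. It may be randomized and may depend on $P$ and on the sample. An estimator sees only the corrupted sequence and knows $\varepsilon$, $V$ and $R$.*

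We begin with the lower bound.

**Theorem 4.2** *Fix $K,V,R$ and $\eta>0$, and let $f(z)=\lambda\langle e_1,z\rangle$. For all sufficiently small $\varepsilon$, all $N\ge\varepsilon^{-2}$ and every estimator $T$, there are $P\in\mathcal I(V,R)$ and an $\varepsilon$-corruption such that*
$$\Pr\big\{|T(f)-\mathrm E_Pf|\ge(4-\eta)\lambda\varepsilon\sqrt{V\ell}\big\}\ge\tfrac13 .$$
*With $\mathcal D(V,R)$ in place of $\mathcal I(V,R)$, the same holds with the threshold $(2-\eta)\lambda\varepsilon R\ell$.*

The matching upper bound places no restriction on the range of the losses.

**Theorem 4.3** *Fix $K,V,R$ and $\eta>0$. There are constants $\varepsilon_0,C>0$ and a probability density $\rho$ with $B=\int|x|\rho(x)dx<\infty$ for which the following holds. If $\varepsilon\le\varepsilon_0$, $0<\beta<1$ and $N\ge C\varepsilon^{-2}\ln(2/\beta)$, there is an estimator $T$ such that, for every $P\in\mathcal I(V,R)$, with probability at least $1-\beta$,*
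$$|T(f)-\mathrm E_Pf|\le(4+\eta)\lambda\varepsilon\sqrt{V\ell}+|\mathrm E_Nf^\circ-\mathrm E_Pf^\circ|\tag{5}$$
*for all $\varepsilon$-corruptions and all $\lambda$-Lipschitz $f$. Here $f^\circ=f-f*\rho$, and $\mathrm E_N$ refers to the clean sample.*

The functions $f^\circ$ are $2\lambda$-Lipschitz and bounded by $\lambda B$. The last term of (5) is therefore the clean-sample deviation studied by Zhang and Tao (2011).

Let $\mathcal F^\circ=\{f^\circ:f\in\mathcal F\}$, and let $\mathcal N$ denote the empirical covering number. For $N\xi^2\ge8\lambda^2B^2$, combining (5) with Theorem 2.3 of Mendelson (2003) gives
$$\Pr\Big\{\sup_{f\in\mathcal F}|T(f)-\mathrm E_Pf|>(4+\eta)\lambda\varepsilon\sqrt{V\ell}+\xi\Big\}\le\beta+8\,\mathrm E\,\mathcal N\Big(\mathcal F^\circ,\frac\xi8,L_1(z_1^N)\Big)\,e^{-N\xi^2/(128\lambda^2B^2)}.$$

## 5 Asymptotic Convergence

Suppose that $\varepsilon=N^{-\gamma}$ with $0<\gamma<1/2$, and that $\mathcal F$ is finite and contains the loss of Theorem 4.2. The sampling term in (5) is then negligible, and the optimal error for ID distributions is
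$$(4+o(1))\,\lambda N^{-\gamma}\sqrt{\frac{\gamma V\ln N}{\ln\ln N}}.$$
For generic distributions obeying the same deviation inequality, the error is at least $(2+o(1))\lambda N^{-\gamma}\gamma R\ln N/\ln\ln N$. In this setting, infinite divisibility does give faster convergence.

Zhang and Tao (2011) also treat Lévy measures that have only an exponential moment. To see how much of the improvement survives, let $\mathcal I_\alpha(V,R)$ consist of the distributions (1), with no support restriction, for which
$$\int|u|^2e^{(|u|/R)^\alpha}\nu_P(du)\le V.$$

**Theorem 5.1** *Fix $K,V,R$ and $\alpha>0$. As $\varepsilon\to0$,*
$$\omega(\varepsilon;\mathcal I_\alpha(V,R))=\begin{cases}\Theta\big(\varepsilon\ln^{1/\alpha}(1/\varepsilon)\big),&\alpha\le2,\\[4pt] (4+o(1))\,\varepsilon\sqrt{\dfrac{\alpha}{\alpha-2}\cdot\dfrac{V\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}},&\alpha>2.\end{cases}$$

At $\alpha=1$ this is the order that an exponential tail already gives. For every $\alpha\ge2$, the order is at most the sub-Gaussian one.

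## 6 Proofs of Main Results

By scaling, we assume $V=1$. Note that $q\ge1$ and $R^2=p/(e^q-e)$. Unless stated otherwise, $c$ and $C$ are absolute constants that may change from line to line.

### 6.1 Proof of the Lower Bounds in Theorem 3.1

It suffices to work on the first coordinate axis. Let $\varphi$ be the standard normal density. We construct a signed measure on a short interval whose convolution with $\varphi$ is concentrated far from that interval.

**Lemma 6.1** *There is an absolute constant $A\ge4$ with the following property. For $\eta\in(0,1)$, every integer $n\ge n_0(\eta)$ and $0<R\le\sqrt n/A$, there is a finitely supported signed measure $\sigma$ on $[R/2,R]$ such that*
$$\sigma(\mathbb R)=0,\qquad\|\sigma\|_1\le\Big(\frac{A\sqrt n}R\Big)^n,\qquad\|\sigma*\varphi\|_1\le1,\qquad\int u\,d\sigma\ge(1-\eta)\sqrt{2n}.$$

**Proof.** Put $a=(1-\eta/2)\sqrt{2n}$. The Hermite generating function $e^{2xt-t^2}=\sum_jH_j(x)t^j/j!$ gives
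$$\frac{\varphi(x-a)-\varphi(x+a)}2=\sum_{j\text{ odd}}e^{-a^2/4}\frac{(a/2)^j}{j!}H_j(x)\varphi(x).\tag{6}$$
Let $\vartheta(x)\varphi(x)$ be the sum of the terms with $j\le n$.

Up to an absolute factor, the $j$th term is $\sqrt{w_j}\,h_j$. Here $h_j$ is the $L^2$-normalized Hermite function and $w_j=e^{-a^2/2}(a^2/2)^j/j!$. The Cauchy–Schwarz inequality and the three-term recurrence give
$$\int(1+|x|)|h_j|\le C\|(1+x^2)h_j\|_2\le C(j+1).$$
Since $a^2/2=(1-\eta/2)^2n$, the Poisson weights satisfy $w_j\le e^{-c(\eta)j}$ for $j>n$. Comparison with (6) therefore yields, as $n\to\infty$,
$$\int|\vartheta|\varphi\le1+o(1),\qquad\int x\,\vartheta(x)\varphi(x)\,dx=a+o(1).\tag{7}$$

Cauchy's estimate on $|t|=a/2$ shows that $|\vartheta(x)|\le ne^{a|x|}$, so $\|\vartheta\|_{L^2(\varphi)}\le C^n$. Expand $\vartheta=\sum_jm_j\mathrm{He}_j/j!$ in the monic orthogonal polynomials of $\varphi$, whose norms are $\sqrt{j!}$. Then
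$$m_0=0,\qquad m_1=a+o(1),\qquad |m_j|\le C^nn^{j/2}\ \ (j\le n),\qquad m_j=0\ \ (j>n).$$

Let $\sigma$ be the signed measure with moments $m_0,\dots,m_{2n}$ on the $2n+1$ equally spaced points from $R/2$ to $R$. For $R=1$, the absolute values of all coefficients of the Lagrange basis polynomials sum to at most
$$\sum_{k=0}^{2n}\frac{2^{2n}(4n)^{2n}}{k!\,(2n-k)!}\le(8e)^{2n}.$$
By scaling, and since $R\le\sqrt n$,
$$\|\sigma\|_1\le(8e)^{2n}\max_j|m_j|R^{-j}\le(C_1\sqrt n/R)^n.$$

Take $A=\max\{4,8C_1\}$. Since $\varphi(x-u)=\varphi(x)\sum_ju^j\mathrm{He}_j(x)/j!$, we obtain
$$\|\sigma*\varphi-\vartheta\varphi\|_1\le\|\sigma\|_1\sum_{j>2n}\frac{R^j}{\sqrt{j!}}\le\Big(\frac{C_1\sqrt n}R\Big)^n\Big(\frac{2R}{\sqrt n}\Big)^{2n}\le2^{-n}.$$
By (7), it remains only to divide $\sigma$ by $\max\{1,\|\sigma*\varphi\|_1\}=1+o(1)$. ■

**The two distributions.** Take $n\le2\ell$ satisfying the conditions of the lemma. Dilate $\sigma$ by the factor $\sqrt{1-\eta}$, keeping its name. Its convolution with $N(0,1-\eta)$ then has norm at most 1.

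We replace this normal law by one with zero Gaussian component. By Prokhorov's theorem (1952), normalized sums of i.i.d. variables with finite variance and a nonzero absolutely continuous component converge to the normal law in total variation. Apply it to compound Poisson variables with jumps uniform on $[-1,1]$. This gives $G\in\mathcal I(1-\eta,R)$, with jumps as small as we wish, such that $\|\sigma*G\|_1\le1+\eta$.

Write $\sigma=\sigma_+-\sigma_-$ and $\kappa=2\varepsilon/(1+\eta)$. Let $\mathrm{CP}(\nu)$ denote the compound Poisson law with Lévy measure $\nu$, and define
$$P_\theta=G*\mathrm{CP}\big(\kappa(1-\theta)\sigma_-+\kappa\theta\sigma_+\big),\qquad0\le\theta\le1.$$
Because $\sigma_+$ and $\sigma_-$ have equal mass, $\frac d{d\theta}P_\theta=\kappa\,\sigma*P_\theta$. This derivative has norm at most $\kappa\|\sigma*G\|_1\le2\varepsilon$. Hence
$$\mathrm{TV}(P_0,P_1)\le\varepsilon,\qquad\int x\,d(P_1-P_0)\ge\frac{2\varepsilon(1-\eta)^{3/2}}{1+\eta}\sqrt{2n}.\tag{8}$$
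We have $R^2\le n$ and $n/R^2\le2p/R^2\le2e^q$. The variance that the compound Poisson factor adds is therefore at most
$$\kappa R^2\|\sigma\|_1\le\exp\{n(q/2+C_0)-p\}\tag{9}$$
for an absolute constant $C_0>0$. Whenever this is at most $\eta$, both $P_0$ and $P_1$ lie in $\mathcal I(1,R)$.

*Part (ii).* Take $n=\lfloor2(1-\eta)\ell\rfloor$. As $\min\{q,\ell\}\to\infty$, we have $n\to\infty$ and $R^2/\ell=q/(e^q-e)\to0$, so the lemma applies. The right side of (9) is eventually at most $e^{-\eta p/2}\le\eta$. Since $\eta$ is arbitrary, (8) gives the lower bound in (4).

*Part (i).* Take $\eta=1/2$ and $n=\lfloor\ell/(1+2C_0)\rfloor$. If $n\ge\max\{n_0,2\}$ and $R\le\sqrt n/A$, then (9) is at most $e^{-p/2}\le1/2$, and (8) gives $\omega\ge c\varepsilon\sqrt\ell$. Otherwise $\sqrt\ell\le C(1+R)$.

It remains to check that $\omega\ge\varepsilon\max\{1,R\}$. The pair $\delta_0$ and $\mathrm{CP}(\varepsilon\delta_R)$ is admissible because $\varepsilon R^2\le1$, and it gives $\varepsilon R$. A law in $\mathcal I(1,R)$ close enough to $N(0,1)$ in total variation, together with its translate by $\varepsilon$, gives $\varepsilon$. ■

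### 6.2 Proof of the Upper Bounds in Theorem 3.1

The argument works with $\psi_Q-\psi_P$. This function is small on a long real interval and has exponential type $R$, whereas $\hat Q-\hat P$ can grow doubly exponentially off the real axis. The following lemma turns these two properties into a bound on derivatives.

**Lemma 6.2** *Let $a>0$, $v\ge0$ and $n,y\ge1$ be real numbers. Let $D$ be an entire function with values in a Banach space, such that*
$$\|D(t)\|\le e^{vt^2/2}\quad(-a\le t\le a),\qquad\|D(\zeta)\|\le e^{ny}\quad(|\zeta|\le ae^y).$$
*Put $L=n/a+va/2$. Then $\|D^{(k)}(0)\|\le c_nL^k$ for $k=1,2$. Here $c_n\le2e^2$ depends only on $n$, and $c_n\to1$ as $n\to\infty$.*

**Proof.** By composing with linear functionals, we may assume that $D$ is scalar. Consider
$$h(w)=D(a\sin w)\exp\Big\{inw-\frac{va^2}4\big(1-e^{2iw}\big)\Big\}.$$
The two hypotheses give $|h|\le1$ on the lines $\operatorname{Im}w=0$ and $\operatorname{Im}w=y$, respectively. Since $|h|$ is $2\pi$-periodic, the maximum principle gives $|h|\le1$ between these lines. In that strip,
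$$\operatorname{Re}(1-e^{2iw})\le2\operatorname{Im}w+2(\operatorname{Re}w)^2.$$
The lower half-plane is treated by applying the same argument to $\overline{D(\bar\zeta)}$.

Put $m=n+va^2/2$ and $F(\zeta)=D(a\sin(\zeta/m))$. We have shown that
$$|F(\zeta)|\le\exp\{|\operatorname{Im}\zeta|+(\operatorname{Re}\zeta)^2/n\}\qquad(|\operatorname{Im}\zeta|\le n).$$
Also $D^{(k)}(0)=L^kF^{(k)}(0)$ for $k=1,2$. Cauchy's estimate on the unit circle gives $|F^{(k)}(0)|\le2e^2$.

By Montel's theorem, any sequence of such functions with $n\to\infty$ has a locally uniformly convergent subsequence. The limit is entire and bounded by $e^{|\operatorname{Im}\zeta|}$. By Bernstein's inequality, its derivatives at 0 have modulus at most 1. Hence we may take $c_n\to1$. ■

**A multiplier norm.** To treat all Lipschitz losses together, we apply the lemma in an algebra of Fourier multipliers. Fix $0<\tau\le1$. Let $\mathcal B$ be the space of $g\in L^1(\mathbb R^K)$ with $\hat g(s)=0$ for $|s|\ge\tau$. For a continuous function $M$ on $\{|s|\le\tau\}$, let $\|M\|_\tau$ be the norm of the operator on $\mathcal B$ given by $\hat g\mapsto M\hat g$.

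Applying powers of this operator shows that $\sup|M|\le\|M\|_\tau$. The functions of finite norm thus form a Banach algebra, and clearly $\|\hat\mu\|_\tau\le\|\mu\|_1$. Bernstein's inequality in $L^1$ states that $\|\partial_ug\|_1\le\tau|u|\|g\|_1$ on $\mathcal B$. With Taylor's formula, it gives
$$\|e^{i\langle\cdot,u\rangle}-1\|_\tau\le\tau|u|,\qquad\|e^{i\langle\cdot,u\rangle}-1-i\langle\cdot,u\rangle\|_\tau\le\tfrac12\tau^2|u|^2.\tag{10}$$

Define the translation-invariant seminorm
$$[\mu]_\tau=\max_{j\le K}\ \sup_{t\in\mathbb R}\frac{\|\hat\mu(\cdot+te_j)\|_\tau}{1+\tau t^2}\le\|\mu\|_1.$$
Finally, fix a symmetric Schwartz probability density $\rho\in\mathcal B$, depending only on $K$ and $\tau$.

**Lemma 6.3** *Let $P,Q\in\mathcal I(1,R)$ and $[P-Q]_\tau\le2\varepsilon$.*

*(i) If $\tau=1$ and $\varepsilon$ is below an absolute constant, then $W(\rho*P,\rho*Q)\le C_K\varepsilon(R+\sqrt{1+\ell})$.*

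*(ii) For fixed $K$ and $\tau$, as $\min\{q,\ell\}\to\infty$, uniformly in $P$ and $Q$,*
$$W(\rho*P,\rho*Q)\le\big(4e^\tau\sqrt{1+3K\tau}+o(1)\big)\varepsilon\sqrt\ell.$$

**Proof.** Translate both laws so that $P$ is centered. Let $\Delta=\psi_Q-\psi_P$ and $v_j=\int u_j^2\,d\nu_P$, so that $\sum_jv_j\le1$. Fix $j$ and put
$$v=v_j+3\tau,\qquad y=2+\frac q2,\qquad a=\max\Big\{1,\sqrt{\frac{2p}{vy}}\Big\},\qquad\delta=2\varepsilon e^{2\tau}.$$
Let $D(\zeta)$ be the function $s\mapsto\Delta(s+\zeta e_j)$. By (1) and (10), $D$ is entire with values in the multiplier algebra. Differentiation gives
$$\|D''(\zeta)\|_\tau\le\int u_j^2\,|e^{i\zeta u_j}|\,d(\nu_P+\nu_Q)\le2e^{R|\operatorname{Im}\zeta|}.\tag{11}$$

*Step 1: $D$ is small on $[-a,a]$.* For real $t$,
$$\psi_P(s+te_j)-\psi_P(te_j)=\int\Big[(e^{itu_j}-1)(e^{i\langle s,u\rangle}-1)+e^{i\langle s,u\rangle}-1-i\langle s,u\rangle\Big]d\nu_P.$$
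By (10), this function of $s$ has norm at most $\tau|t|+\tau^2/2\le\tau+\tau t^2/2$. Moreover, $|\psi_P(te_j)|\le v_jt^2/2$. Using $e^\Delta-1=(\hat Q-\hat P)e^{-\psi_P}$ and $1+\tau t^2\le e^{\tau t^2}$, we obtain
$$\|e^{D(t)}-1\|_\tau\le2\varepsilon e^\tau e^{vt^2/2}.\tag{12}$$

Since $va^2/2\le\max\{2,p/2\}$, the right side is at most $\tau/2$ on $[-a,a]$ once $\varepsilon\le\varepsilon_0(\tau)$. In particular, $|e^\Delta-1|\le1/2$ on the convex set $\{s+te_j:|s|\le\tau,\ |t|\le a\}$. As $\Delta(0)=0$, the function $\Delta$ is the principal logarithm of $e^\Delta$ on this set. Summing the logarithmic series in the algebra, and using $(1-\tau/2)^{-1}\le e^\tau$, gives
$$\|D(t)\|_\tau\le\min\{1,\ \delta e^{vt^2/2}\}\qquad(-a\le t\le a).\tag{13}$$

*Step 2: the derivatives of $D$ at zero.* Taylor's formula between 0 and 1, together with (11) and (13), gives $\|D'(0)\|_\tau\le3$. Hence, for $|\zeta|\le ae^y$,
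$$\|D(\zeta)\|_\tau\le1+3|\zeta|+|\zeta|^2e^{R|\zeta|}\le5a^2e^{2y}\exp(Rae^y).$$
Since $\delta\ge e^{-p}$, Lemma 6.2 applies to $D/\delta$ with
$$n=\frac{p+\ln(5a^2)+2y+Rae^y}y\ge2+\frac{2\ell}5.$$
Our choices give $p/(ay)+va/2\le2\sqrt{v\ell}+2$ and $Re^{q/2}=\sqrt{eR^2+p}$. Therefore, for $k=1,2$,
$$\|\partial_j^k\Delta\|_\tau\le c_n\delta L_j^k,\qquad L_j=2\sqrt{(v_j+3\tau)\ell}+C\Big(1+\frac{R+\sqrt p}q\Big).\tag{14}$$

*Step 3: the second moment of the difference.* Put $r=\rho*P$ and $g=\rho*(Q-P)$. Then $\hat g=(e^\Delta-1)\hat r$, and
$$\partial_j^2\hat g=(e^\Delta-1)\,\partial_j^2\hat r+e^\Delta\Big[2\,\partial_j\Delta\,\partial_j\hat r+\big(\partial_j^2\Delta+(\partial_j\Delta)^2\big)\hat r\Big].$$
The functions $r$, $x_jr$ and $x_j^2r$ lie in $\mathcal B$. The first has norm 1, and the other two have norms at most $C_{K,\tau}$. By (12) and (14),
$$\int x_j^2|g|\le\delta\Big[C_{K,\tau}+(1+\delta)\big(2C_{K,\tau}c_nL_j+c_nL_j^2+\delta c_n^2L_j^2\big)\Big].\tag{15}$$
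We also have $\int g=0$ and $\|g\|_1\le[P-Q]_\tau\le2\varepsilon$. Consequently,
$$W(\rho*P,\rho*Q)\le\int|x|\,|g|\le\Big(2\varepsilon\sum_j\int x_j^2|g|\Big)^{1/2}.\tag{16}$$

Part (i) follows because $(R+\sqrt p)/q\le R+\sqrt\ell$. In the limit of part (ii), we have $(R+\sqrt p)/q=o(\sqrt\ell)$, $c_n\to1$ and $\delta\to0$. The sum of (15) over $j$ is then at most $(4+o(1))(1+3K\tau)\delta\ell$. Substitution in (16) proves (ii). ■

**Completion of the proof of Theorem 3.1.** A 1-Lipschitz $f$ satisfies $|f-f*\rho|\le B=\int|x|\rho$. So $\mathrm{TV}(P,Q)\le\varepsilon$ implies
$$W(P,Q)\le W(\rho*P,\rho*Q)+2B\varepsilon.$$
Lemma 6.3(ii), followed by $\tau\to0$, gives the upper bound in (4).

Lemma 6.3(i) gives part (i) for small $\varepsilon$. For the remaining $\varepsilon\le1/2$, Chebyshev's inequality shows that the balls of radius 3 around the two means intersect. Then $W(P,Q)\le8$, which suffices. ■

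### 6.3 Proof of Proposition 3.2

For the upper bound, couple $X\sim P$ and $Y\sim Q$ so that $E=\{X\ne Y\}$ has probability at most $\varepsilon$. Let $f$ be 1-Lipschitz with $d=\mathrm E_Qf-\mathrm E_Pf\ge0$. Then
$$(1-\varepsilon)d\le\mathrm E\big[(f(Y)-\mathrm E_Qf)1_E\big]+\mathrm E\big[(\mathrm E_Pf-f(X))1_E\big].$$
For $N=1$, the right side of (2) is $\exp\{-(1+o(1))(\xi/R)\ln\xi\}$ as $\xi\to\infty$. Its integral over $\xi>(1+\eta)R\ell$ is $o(\varepsilon)$. Each expectation is therefore at most $(1+\eta)\varepsilon R\ell+o(\varepsilon)$.

For the lower bound, put $L=(1-\eta)R\ell$ and $P_\pm=(1-\varepsilon)\delta_0+\varepsilon\delta_{\pm Le_1}$. These laws are at total variation distance $\varepsilon$, and their means differ by $2\varepsilon L$. Under either law, every 1-Lipschitz $f$ and every $t>0$ satisfy
$$\ln\mathrm Ee^{t(f-\mathrm Ef)}\le\min\{\varepsilon t^2L^2e^{tL}/2,\ tL\}.$$

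Let $t_0=L^{-1}\ln(1/(\varepsilon L^2))$ and $\Phi(t)=(e^{tR}-1-tR)/R^2$. For $t\le t_0$, the first entry of the minimum is at most $t^2/2\le\Phi(t)$. Next, $t_0R\sim(\ln p)/(1-\eta)$, so $\Phi(t_0)/t_0\ge L$ for small $\varepsilon$. Since $\Phi(t)/t$ increases, the second entry is at most $\Phi(t)$ for $t\ge t_0$. The Chernoff bound now gives (2) for every $N$, so $P_\pm\in\mathcal D(1,R)$. Letting $\eta\to0$ finishes the proof. ■

### 6.4 Proofs of Theorems 4.2 and 4.3

In both proofs, $\eta'>0$ is sufficiently small in terms of $\eta$. Multiplying $\varepsilon$ by a constant changes $\ell$ by a factor $1+o(1)$.

**Proof of Theorem 4.2.** By Theorem 3.1, there are $P_0,P_1\in\mathcal I(1,R)$ with $\mathrm{TV}(P_0,P_1)\le2(1-\eta')\varepsilon$ whose expected risks differ by at least $2(4-\eta)\lambda\varepsilon\sqrt\ell$.

Each of them can be coupled with $M=(P_0+P_1)/2$ so that the probability of disagreement is at most $(1-\eta')\varepsilon$. Replace every sample by its coupled copy if this takes at most $\varepsilon N$ changes, and otherwise leave the sample alone. By Chebyshev's inequality, the second case has probability at most $1/(\eta'^2\varepsilon N)\le1/6$.

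Under either $P_i$, the law of the corrupted sample is thus within $1/6$ of $M^{\otimes N}$ in total variation. Under $M^{\otimes N}$, for at least one $i$, the estimator misses $\mathrm E_{P_i}f$ by at least half the gap with probability at least $1/2$. This proves the first claim. The second follows in the same way from Proposition 3.2. ■

**Proof of Theorem 4.3.** Choose $\tau$ with $e^\tau\sqrt{1+3K\tau}<1+\eta'$, and take $\rho$ from Section 6.2. Constants may now depend on $K$, $R$ and $\eta$. Let $P_N$ and $\tilde P_N$ be the clean and corrupted empirical measures.

We first bound $[P_N-P]_\tau$, for which we may assume that $P$ is centered. Take a Schwartz function $\chi$ with $\hat\chi=1$ on $\{|s|\le\tau\}$, and put
$$Z_j(x,t)=\int\chi(x-z)\,e^{it\langle e_j,z\rangle}\,(P_N-P)(dz).$$
Then $\|(\hat P_N-\hat P)(\cdot+te_j)\|_\tau\le\int|Z_j(x,t)|\,dx$. Bounding the supremum over $t$ by the integral of the derivative gives
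$$[P_N-P]_\tau\le\sum_j\iint\frac{|Z_j|+|\partial_tZ_j|}{1+\tau t^2}\,dt\,dx.$$
We have $|\chi(x-z)|\le C(1+|z|)^{K+1}(1+|x|)^{-K-1}$, and (2) bounds each moment of $P$ uniformly. A variance bound therefore yields
$$\mathrm E|Z_j|+\mathrm E|\partial_tZ_j|\le CN^{-1/2}(1+|x|)^{-K-1}.$$
It follows that $\mathrm E[P_N-P]_\tau\le CN^{-1/2}$.

Changing one sample changes the seminorm by at most $2/N$. By McDiarmid's inequality and the assumption on $N$, we have $[P_N-P]_\tau<2\eta'\varepsilon$ with probability at least $1-\beta$. On this event, for every corruption, $P$ belongs to
$$\mathcal C=\{Q\in\mathcal I(1,R):[Q-\tilde P_N]_\tau<2(1+\eta')\varepsilon\}.$$

Define
$$T(f)=\int f^\circ\,d\tilde P_N+\frac12\Big(\sup_{Q\in\mathcal C}\mathrm E_{\rho*Q}f+\inf_{Q\in\mathcal C}\mathrm E_{\rho*Q}f\Big),$$
and put $T=0$ if $\mathcal C$ is empty. By (10), the seminorm is continuous with respect to $W$. The extrema may therefore be taken over a countable $W$-dense subset of $\mathcal I(1,R)$, so $T(f)$ is measurable.

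Apply Lemma 6.3(ii) to any two members of $\mathcal C$, with $2(1+\eta')\varepsilon$ in place of $\varepsilon$. For small $\varepsilon$, it shows that the midpoint above is within $4(1+\eta')^2\lambda\varepsilon\sqrt\ell$ of $\mathrm E_{\rho*P}f=\mathrm E_P(f*\rho)$. The first term of $T(f)$ differs from $\mathrm E_Nf^\circ$ by at most $2\lambda B\varepsilon=o(\lambda\varepsilon\sqrt\ell)$. This proves (5). ■

### 6.5 Proof of Theorem 5.1

For the upper bounds, remove all jumps longer than $S=R(2p)^{1/\alpha}$. Their total intensity is at most $\varepsilon^2/S^2$, and their first absolute moment is at most $\varepsilon^2/S$. Each law therefore moves by $O(\varepsilon^2)$ in both $\mathrm{TV}$ and $W$, and the resulting laws lie in $\mathcal I(1,S)$.

For $\alpha\le2$, Theorem 3.1(i) gives the bound $O(\varepsilon p^{1/\alpha})$. For $\alpha>2$, we have $\ln(e+p/S^2)\sim(1-2/\alpha)\ln p$, and Theorem 3.1(ii) gives the stated constant.

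For the lower bound when $\alpha\le2$, compare $\delta_0$ with $\mathrm{CP}(\varepsilon\delta_{Se_1})$, where now $S=R(p/2)^{1/\alpha}$. This law is admissible because $\varepsilon S^2e^{p/2}\to0$.

When $\alpha>2$, use the construction of Section 6.1 with jump bound $S=R(p/\ln p)^{1/\alpha}$. Again $\ln(e+p/S^2)\sim(1-2/\alpha)\ln p$. By (9), the compound Poisson factor contributes at most $e^{p/\ln p}e^{-\eta p/2}\to0$ to the weighted integral defining $\mathcal I_\alpha$. The factor $G$ contributes at most $1-\eta/2$ if its jumps are small enough. Both laws thus lie in $\mathcal I_\alpha(1,R)$, and (8) with $\eta\to0$ completes the proof. ■

## 7 Conclusion

For corrupted samples, infinite divisibility improves the risk bound obtainable from the deviation inequality of Houdré and of Zhang and Tao from order $\varepsilon R\ell$ to $4\varepsilon\sqrt{V\ell}$. An explicit pair of nearly Gaussian distributions shows that no estimator can improve it further, even in the constant. The same order persists for unbounded jumps whose Lévy measure has weight $e^{(|u|/R)^\alpha}$ with $\alpha>2$, and it fails for $\alpha\le2$.

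Three questions remain open. We have not shown that $C_K$ in Theorem 3.1(i) can be made independent of the dimension. The sharp risk bound is proved only for $N\gtrsim\varepsilon^{-2}$. Finally, we do not have an efficient algorithm for the estimator.
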